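# Teaching a Classroom of Identical Memoryless Randomized Learners Within a Constant Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a teacher who gives common examples to $m$ independent copies of the memoryless randomized learner of Balbach and Zeugmann and observes all their hypotheses. For $m=1$ this is their model with feedback. As $m\to\infty$, the optimal mean teaching time tends to their teaching time without feedback.

First, for every finite concept class, every target and every $m$, we determine the optimal expected teaching time up to absolute constant factors, both for the average learner and for the last one. It is given by expected volumes of random packing polytopes. Second, a single deterministic teacher attains these bounds. It weights each wrong hypothesis by the time for which it has been held. Third, feedback reduces the mean teaching time by a factor of at most $O(1+\min\{|\mathcal C|,\,d\ln(2|X|)\}/m)$, where $\mathcal C$ is the class, $X$ the instance space and $d$ the teaching dimension of the target. Finally, for learners remembering the last $\mu$ examples we obtain a teacher within a factor $O(\mu^2)$ of the optimum.

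## 1 Introduction

In algorithmic teaching, a teacher selects examples in order to lead one or several students to a target concept. The teaching dimension of Shinohara and Miyano [14] and Goldman and Kearns [9] counts the examples needed by the worst consistent student. It is insensitive to the order of the examples, to the student's memory and to feedback.

Balbach and Zeugmann [2] made these aspects measurable by introducing a randomized learner, which keeps its hypothesis until it is refuted and then draws a new one. They characterized the optimal teachers for a memoryless learner whose hypothesis is visible [4]. For a memoryless learner without feedback, they showed in [3] that computing the optimal teaching time is $\mathcal{NP}$-hard and that greedy teachers can lose an unbounded factor. They also found that feedback saves a linear factor for one class and only a constant factor for another.

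These two models are the extreme cases of a classroom. A private tutor can answer every mistake at once. A teacher with a huge audience learns nothing from feedback, because the distribution of the hypotheses is predictable. In between, the teacher sees whose hypotheses happen to be refutable by a common example, and must decide who has to wait. How long does teaching take then? How should the examples be chosen? And at what class size does feedback stop being useful?

Several students have been considered in other teaching models. Zhu, Liu and Lopes [17] treat Bayesian and regression learners, and Yeo *et al.* [16] treat gradient learners. Juba and Williams [10] and Singla *et al.* [15] address a population without feedback.

The closest earlier work is the *ball recycling game* of Bender *et al.* [5]. There a player repeatedly empties a bin and throws its balls again, and a simple strategy achieves the best long-run rate up to a constant factor. Bins correspond to examples refuting pairwise disjoint sets of hypotheses. In a concept class these sets overlap arbitrarily, so the teacher also faces a covering problem. The related online problem, set cover with delay, has no constant competitive ratio under adversarial arrivals [1]. Under Poisson arrivals, constant ratios were obtained for trees [13] and for requests with prescribed resources [12], where there is no choice between different covers.

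We answer the first two questions up to absolute constant factors for all finite concept classes, assuming identical, independent learners whose hypotheses are all visible. Let $r\geq1$ be the least number of wrong concepts consistent with a single example. For $0\le k\le m/2$, the optimal expected time until at most $k$ of $m$ learners are wrong is
$$\Theta\Big(r\sum_{n=k+1}^{m}\omega_n\Big),$$
where $\omega_n^n$ is the expected volume of the packing polytope of $n$ random hypotheses (Sect. 3).

This bound is attained by a greedy teacher that weights hypotheses by their age (Sect. 4). The weighting is borrowed from the rule *Longest Wait First* in broadcast scheduling (cf. [8]). The matching lower bound holds for all adaptive teachers. It rests on an inequality between the volumes in consecutive dimensions (Sect. 5). We then bound the value of feedback as a function of $m$, treat larger memories, and show that the learners cannot be allowed to differ arbitrarily (Sect. 6).

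## 2 Preliminaries

### 2.1 Notations

Let $X$ be a finite instance space, $\mathcal C\subseteq 2^X$ a concept class and $c^*\in\mathcal C$ the target. By an *example* we always mean one of the $|X|$ instances together with its label under $c^*$. We write $\mathcal C(z)$ for the set of concepts consistent with an example $z$, and say that $z$ *refutes* all other concepts. The *teaching dimension* $d$ of $c^*$ is the least number of examples that together refute all of $\mathcal C\setminus\{c^*\}$.

Fix an example $z^*$ minimizing $|\mathcal C(z)|$, called the *anchor*, and put
$$H=\mathcal C(z^*)\setminus\{c^*\},\qquad r=|H|,\qquad s=r+1 .$$
If $r=0$, the anchor teaches everybody in one round. We therefore assume $r\ge1$. Expectation is denoted by $\mathbb E$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute, and we do not try to make them small.

### 2.2 The Teaching Model

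**The Learners.** There are $m$ copies of the learner of [3], using independent random choices. Each starts with a special hypothesis *init*, which is refuted by every example. In each round all learners receive the same example $z$. A learner whose hypothesis is refuted by $z$ draws a new one uniformly from $\mathcal C(z)$. The others keep theirs. A learner is *wrong* as long as its hypothesis differs from $c^*$.

**The Teacher.** A teacher chooses each example depending on all earlier examples and all earlier hypotheses. It may be randomized and is not computationally restricted.

**Definition 1.** *Let $n_t$ be the number of wrong learners after round $t$, with $n_0=m$, and let $\tau_k=\min\{t\mid n_t\le k\}$. The* mean teaching time *is $\bar\tau=\frac1m\sum_{k=0}^{m-1}\tau_k$. We put*
$$E_{m,k}=\inf\mathbb E\,\tau_k,\qquad \bar E_m=\inf\mathbb E\,\bar\tau ,$$
*where the infima range over all teachers.*

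Thus $\tau_0$ is the time needed by the last learner, and $\bar\tau$ is the average of the learners' times. The number $\bar E_1$ is the teaching time with feedback. The teaching time *without* feedback, $E(c^*,\mathcal C)$, is the infimum of the expected time of one learner over all fixed infinite example sequences.

**Fact 2.** *We have $\bar E_m\le E(c^*,\mathcal C)$ and $\lim_{m\to\infty}\bar E_m=E(c^*,\mathcal C)$.*

*Proof.* The inequality holds because a teacher may ignore the feedback.

Fix each learner's random choices in advance. For a sequence $\alpha$ of $\ell$ examples, let $Y_i(\alpha)$ be the round in which learner $i$ reaches $c^*$ under $\alpha$, or $\ell+1$ if it does not. Every teacher has $\bar\tau\ge\min_\alpha\frac1m\sum_iY_i(\alpha)$. By the law of large numbers, this bounded variable tends to $b_\ell=\min_\alpha\mathbb E\,Y_1(\alpha)$. Finally, $b_\ell\to E(c^*,\mathcal C)$ as $\ell\to\infty$, as shown in [3, proof of Fact 13]. $\square$

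## 3 Characterizing the Teaching Time

We first define the quantity that governs the teaching time.

**Definition 3.** *The* packing polytope *of $\mathbf h=(h_1,\dots,h_n)\in H^n$ is*
$$P(\mathbf h)=\Big\{y\in\mathbb R_{\ge0}^n\ \Big|\ \sum_{j:\ z\text{ refutes }h_j}y_j\le1\ \text{ for every example }z\Big\}.$$
*Let $v_n$ be its expected volume for $\mathbf h$ uniform in $H^n$, and let $\omega_n=v_n^{1/n}$. We put $v_0=1$.*

If each $h_j$ needs its own example, then $P(\mathbf h)$ is the unit cube. If one example refutes them all, it is a simplex of volume $1/n!$. It helps to think of $\omega_n$ as the number of rounds spent per mind change while $n$ learners are wrong.

The *age-greedy teacher* works as follows.

**Input:** Target $c^*$ and anchor $z^*$.

1. Present $z^*$ and give every wrong learner the age $1$.
2. **while** some learner is wrong, perform the following *step*:
   - (a) Choose an example $z$ maximizing the sum of the ages of the learners whose hypotheses it refutes.
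   - (b) Present $z$, and then $z^*$.
   - (c) Reset the age of every learner refuted by $z$ to $1$, and increase all other ages by $1$.

The anchor is all that this teacher knows about $\mathcal C$. A step takes $O(m|X|)$ arithmetic operations. Our main result is the following.

**Theorem 4.** *Let $\mathcal C$ be a finite concept class and $c^*\in\mathcal C$ a target with $r\ge1$. For all integers $m\ge1$ and $0\le k\le m/2$,*
$$E_{m,k}=\Theta\Big(r\sum_{n=k+1}^m\omega_n\Big)\qquad\text{and}\qquad \bar E_m=\Theta(r\,m\,\omega_m).$$
*The age-greedy teacher attains all these bounds simultaneously.*

The proof occupies the rest of this section and Sects. 4 and 5. We use the Loomis–Whitney inequality [11]: for a compact set $Q\subseteq\mathbb R^{n+1}$, the number $\operatorname{vol}(Q)^n$ is at most the product of the volumes of the projections of $Q$ onto the $n+1$ coordinate hyperplanes.

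**Lemma 5.** *For all $n\ge1$:*

- *(a) $1/n\le\omega_n\le1$;*
- *(b) $\omega_{n+1}\le\omega_n$;*
- *(c) $\omega_n\le2\omega_{2n}$;*
- *(d) $n\omega_n\le2n'\omega_{n'}$ for all $n'\ge n$.*

*Proof.* (a) Every $h\in H$ is refuted by some example, so $[0,1/n]^n\subseteq P(\mathbf h)\subseteq[0,1]^n$.

(b) Give $H\times\mathbb R_{\ge0}$ the product of the uniform distribution and Lebesgue measure. Then $v_n$ is the measure of
$$Q_n=\{((h_1,y_1),\dots,(h_n,y_n))\mid y\in P(\mathbf h)\}.$$
Deleting any one pair maps $Q_{n+1}$ into $Q_n$. Identify $H\times[0,1]$ with $r$ disjoint intervals of length $1/r$. The Loomis–Whitney inequality then gives $v_{n+1}^n\le v_n^{n+1}$.

(c) We have $\frac12P(\mathbf h)\times\frac12P(\mathbf h')\subseteq P(\mathbf h,\mathbf h')$, whence $v_{2n}\ge4^{-n}v_n^2$.

(d) Choose $j\ge0$ with $n'\le2^jn<2n'$. By (c) and (b), $n\omega_n\le2^jn\,\omega_{2^jn}\le2n'\omega_{n'}$. $\square$

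Both bounds will be proved separately for each halving of the number of wrong learners. Fix $m$ and $k\le m/2$, and put
$$\sigma=\sum_{n=k+1}^m\omega_n,\qquad a_0=m,\qquad a_{i+1}=\lfloor a_i/2\rfloor,\qquad w_i=a_i\omega_{a_i},$$
where $w_i=0$ if $a_i=0$. Let $I$ be the least index with $a_I=0$ or $a_{I+1}<k$. Then $I\ge1$ and $a_I\ge k$.

By Lemma 5(b) and (c), the sum of $\omega_n$ over $a_{i+1}<n\le a_i$ lies between $w_i/2$ and $2w_i$. Moreover, $w_I\le2w_0$ by (d). Hence
$$\frac12\sum_{i<I}w_i\ \le\ \sigma\ \le\ 2\sum_{i\le I}w_i\ \le\ 6\sum_{i<I}w_i.\tag{1}$$
For $i<I$ we have $a_i+1\ge\frac32(a_{i+1}+1)$. Together with Lemma 5(a), this gives
$$I\ln\tfrac32\ \le\ \ln\frac{m+1}{k+1}\ \le\ \sigma.\tag{2}$$

## 4 The Age-Greedy Teacher

In this section we show that the age-greedy teacher has $\mathbb E\,\tau_k=O(r\sigma)$.

At the beginning of a step all hypotheses lie in $H\cup\{c^*\}$. A learner refuted by the chosen example makes a *move*. The *outcome* of the move is the learner's hypothesis at the end of the step. All other learners keep their hypotheses. We order the moves by step, and within a step by the index of the learner.

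We write $\beta=2$, since a different value will be needed in Sect. 6.2.

**Lemma 6.** *Condition on everything preceding a move. Then each $h\in H$ is the outcome with probability at most $\beta/s$, and no outcome is more likely than $c^*$. In particular, $c^*$ has probability at least $1/s$.*

*Proof.* The learner draws at most $\beta$ times. Each draw is uniform on a set that contains $c^*$ and has at least $s$ elements. The probability of the outcome $h$ is at most the expected number of draws yielding $h$. This number is at most $\beta/s$. It is also at most the expected number of draws yielding $c^*$, which is the probability of the outcome $c^*$. Finally, there are only $s$ possible outcomes. $\square$

Let $N_t$ be the number of wrong learners at the beginning of step $t$, let $A_t$ be the sum of their ages, and let $\lambda_t$ be the maximum attained in line (a). The learners holding some one hypothesis have total age at least $A_t/r$, so
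$$\lambda_t\ge A_t/r.\tag{3}$$
In particular, every step contains a move, and teaching ends almost surely.

Call step $t$ *light* if $\lambda_t\le2N_t$, and *heavy* otherwise. It suffices to count the light steps.

**Lemma 7.** *Let $U$ be the number of steps with $N_t>k$, and let $U'$ be the number of light steps among them. Then*
$$U\le1+4U'+3r\ln\frac m{k+1}.$$

*Proof.* Assume $U\ge1$ and put $B_t=A_t+rN_t$. Since $A_{t+1}=A_t-\lambda_t+N_{t+1}$ and $N_{t+1}\le N_t$, we have
$$B_{t+1}\le B_t+N_t-\lambda_t .$$
Thus $B_{t+1}\le e^{1/r}B_t$ in every step. In a heavy step, (3) gives
$$\lambda_t-N_t\ge\frac{\lambda_t+N_t}3\ge\frac{B_t}{3r},$$
so that $B_{t+1}\le e^{-1/(3r)}B_t$.

Now $B_1\le sm$ and $B_U\ge s(k+1)$. Hence at most $3U'+3r\ln\frac m{k+1}$ of the first $U-1$ steps are heavy. $\square$

In a light step the ages, suitably scaled, form a point of a packing polytope. If the teacher is also making slow progress, the recent outcomes must contain a rare pattern. The volume bounds the number of such patterns.

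**Lemma 8.** *For every integer $a\ge1$, the expected number of light steps with $a/2<N_t\le a$ is $O(\beta\,r\,a\,\omega_a)$.*

*Proof.* The steps with $a/2<N_t\le a$ are consecutive. We call them the *phase* and renumber them from $1$. Let $g_1,\dots,g_M$ be the outcomes of the moves of the phase. At most $a$ of them equal $c^*$, and the event $M\ge j$ is decided before move $j$ is made. Lemma 6 therefore gives
$$\mathbb E\,M=\sum_{j\ge1}\Pr[M\ge j]\le as.\tag{4}$$
Let $M_t$ be the number of moves of the phase made before step $t$. This sequence is strictly increasing. Put
$$n=\lceil a/4\rceil,\qquad\kappa=\frac1{16e\beta\omega_n},\qquad\Lambda=2\kappa a .$$
Call step $t$ *busy* if $M_t-M_{t'}>\kappa(t-t')$ for some $1\le t'<t$.

*Claim 1.* There are at most $M/\kappa$ busy steps.

This is the usual covering argument for a maximal function. Take the last busy step $t$ and a witness $t'$. Discard the steps $t'+1,\dots,t$, of which there are fewer than $(M_t-M_{t'})/\kappa$. Repeat with the steps up to $t'$. Every busy step is eventually discarded, and the intervals $(M_{t'},M_t]$ used are disjoint. This proves the claim.

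Call an integer $p\le M$ *blocked* if there are integers $p\ge b_1>\dots>b_n\ge1$ such that the outcomes $h_l=g_{p+1-b_l}$ lie in $H$ and $(b_1,\dots,b_n)\in\Lambda P(\mathbf h)$.

*Claim 2.* If step $t>4r$ is light and not busy, then $M_t$ is blocked.

By (3), $A_t\le2rN_t$. So more than $N_t/2>a/4$ wrong learners have age at most $4r$. Select $n$ of them.

A selected learner of age $\alpha$ made its last move in step $t-\alpha\ge1$ of the phase. If this was move $j$, its hypothesis is $g_j$. Assign to it the number $b=M_t+1-j$. Since step $t$ is not busy,
$$1\le b\le M_t-M_{t-\alpha}\le\kappa\alpha .$$
The $n$ assigned numbers are distinct. For any example, their sum over the selected learners it refutes is at most $\kappa\lambda_t\le\Lambda$. This proves the claim.

*Claim 3.* The expected number of blocked integers is at most $2s$.

The set $\Lambda P(\mathbf h)$ is closed downwards in $\mathbb R^n_{\ge0}$. With each positive integer point $b$ it contains the cube $\prod_l(b_l-1,b_l]$, so the number of such points is at most its volume. By symmetry under permutations of the coordinates, there are at most $r^n\Lambda^nv_n/n!$ pairs $(\mathbf h,b)$ with $\mathbf h\in H^n$, integers $b_1>\dots>b_n\ge1$ and $b\in\Lambda P(\mathbf h)$.

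Fix such a pair and an integer $j\ge1$. These data can witness only that $p=j+b_1-1$ is blocked. For this, the moves numbered $j+b_1-b_l$ must belong to the phase and have the outcomes $h_l$. By Lemma 6, this has probability at most $\Pr[M\ge j](\beta/s)^n$.

Sum over all data, and use (4), $n!\ge(n/e)^n$ and $\Lambda/n\le8\kappa$. The expected number of blocked integers is at most
$$as\,\frac{(\beta\Lambda\omega_n)^n}{n!}\le as\,(8e\beta\kappa\omega_n)^n=as\,2^{-n}\le4n2^{-n}s\le2s .$$
This proves the claim.

By the three claims, the expected number of light steps in the phase is at most
$$4r+16e\beta\,as\,\omega_n+2s .$$
The lemma follows because $\omega_n\le4\omega_{4n}\le4\omega_a$, $a\omega_a\ge1$ and $s\le2r$. $\square$

Every step with $N_t>k$ satisfies $a_i/2<N_t\le a_i$ for some $i\le I$. Moreover, $\tau_k\le1+2U$. Lemmas 7 and 8, together with (1) and (2), give
$$\mathbb E\,U=O(\beta r\sigma),\qquad\text{and hence}\qquad\mathbb E\,\tau_k=O(r\sigma).\tag{5}$$

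## 5 A Lower Bound for All Teachers

An adaptive teacher can keep learners waiting until their hypotheses fit together. The hypotheses present at a given time are then far from independent, so we cannot apply Definition 3 to them directly. Instead, we show that a fast teacher yields a cheap way of batching a stream of independent hypotheses, and that cheap batching forces small volumes. We begin with the second implication.

### 5.1 Batching and Volumes

An *item* is a hypothesis from $H$ together with an integer arrival time. Different items may carry the same hypothesis. For a set $K$ of items, let $f(K)$ be the least number of examples that together refute all hypotheses in $K$.

Fix $\theta>0$. A *plan* for a finite set of items is a partition into *batches*. Each item waits from its own arrival until the last arrival in its batch. A batch $K$ costs $f(K)$ plus $\theta$ times the total waiting time of its items. Let $\operatorname{opt}(F)$ be the least total cost of a plan for $F$. This is offline set cover with linear delay (cf. [1]). Deleting an item never increases $\operatorname{opt}$.

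Let $F_\ell$ consist of $\ell$ items that arrive at the times $1,\dots,\ell$ and carry independent uniform hypotheses from $H$.

**Lemma 9.** *Let $L\ge1$ and $\gamma=\mathbb E\operatorname{opt}(F_L)/L$. Then, for all $n\ge1$,*
$$(n-\gamma/\theta)\,v_n\le n\gamma\,v_{n-1}.$$

*Proof.* Let $Q_n$ be as in the proof of Lemma 5, with $Q_0$ consisting of the empty list. We regard $x=((h_1,y_1),\dots,(h_n,y_n))\in Q_n$ as a set of items arriving at time $0$, where item $j$ has the *price* $y_j$. Write $y(K)$ for the total price of $K\subseteq x$. Each example refutes items of total price at most $1$, so
$$y(K)\le f(K)\qquad\text{for all }K\subseteq x.\tag{6}$$

Given a further set $F$ of items, we allow each item of $x$ either to be paid off at its price or to be included in the plan:
$$\Phi(x,F)=\min_{S\subseteq x}\big(y(x\setminus S)+\operatorname{opt}(S\cup F)\big).$$
Let $S(x,F)$ be a minimizer of least cardinality. Let $F+h$ be $F$ with an additional item $h$ arriving at time $0$, and put
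$$D(x,h,F)=\Phi(x,F+h)-\Phi(x,F)\ \ge\ 0 .$$
We write $x-j\in Q_{n-1}$ for $x$ without item $j$.

*Claim 1.* If $j\notin S(x,F)$, then $y_j\le D(x-j,h_j,F)$.

The set $S(x,F)$ is admissible for $x-j$, so $\Phi(x,F)\ge y_j+\Phi(x-j,F)$. Restricting the minimum to sets containing $j$ gives $\Phi(x,F)\le\Phi(x-j,F+h_j)$. The claim follows.

*Claim 2.* Let $h\in H$ be uniform and independent of everything else. For every fixed $x\in Q_n$, $n\ge0$, and every $\ell\ge1$,
$$\mathbb E\,\Phi(x,F_\ell)-\mathbb E\,\Phi(x,F_{\ell-1})\ \ge\ \theta\,\mathbb E\,|S(x,F_\ell)|+\mathbb E\,D(x,h,F_{\ell-1}).$$

Let $S=S(x,F_\ell)$ and take an optimal plan for $S\cup F_\ell$. No batch is contained in $S$. Otherwise we could pay it off without increasing the cost, by (6), and would obtain a smaller minimizer.

Now let every item of $F_\ell$ arrive one time unit earlier. The last arrival of every batch becomes one unit earlier. The waiting times of the items of $F_\ell$ are unchanged, and each item of $S$ waits one unit less. So $\Phi$ decreases by at least $\theta|S|$. The shifted set has the distribution of $F_{\ell-1}+h$, which proves the claim.

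By (6), $\Phi(x,F_0)=y(x)$ and $S(x,F_0)=\emptyset$. Also, $\Phi(x,F_L)\le y(x)+\operatorname{opt}(F_L)$. Summing Claim 2 over $\ell=1,\dots,L$ therefore yields
$$\sum_{\ell=0}^{L-1}\Big(\theta\,\mathbb E\,|S(x,F_\ell)|+\mathbb E\,D(x,h,F_\ell)\Big)\le\gamma L .$$
Let $F=F_\ell$ with $\ell$ uniform in $\{0,\dots,L-1\}$. This distribution does not depend on $x$, and for all $x$ in any $Q_n$ we have
$$\mathbb E\,|S(x,F)|\le\gamma/\theta\qquad\text{and}\qquad\mathbb E\,D(x,h,F)\le\gamma.\tag{7}$$

For $x\in Q_n$, Claim 1 and the first inequality in (7) give
$$n-\gamma/\theta\ \le\ \sum_{j=1}^n\Pr_F\big[y_j\le D(x-j,h_j,F)\big].$$
We integrate this over $Q_n$. The left side becomes $(n-\gamma/\theta)v_n$.

In the $j$-th term on the right, enlarge the domain of integration to all $x$ with $x-j\in Q_{n-1}$, $h_j\in H$ and $y_j\ge0$. The quantity $D(x-j,h_j,F)$ does not involve $y_j$, so the integral over $y_j$ equals $\mathbb E_F\,D(x-j,h_j,F)$. By (7), its average over $h_j$ is at most $\gamma$. Hence each of the $n$ terms is at most $\gamma v_{n-1}$. $\square$

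**Corollary 10.** *In the situation of Lemma 9, $\omega_\nu\le8\gamma$ for every integer $\nu\ge2\gamma/\theta$.*

*Proof.* For $n\ge\nu$, Lemma 9 gives $v_n\le2\gamma v_{n-1}$. Hence $v_{2\nu}\le(2\gamma)^\nu v_\nu$, that is, $\omega_{2\nu}^2\le2\gamma\omega_\nu$. By Lemma 5(c), $\omega_\nu^2\le4\omega_{2\nu}^2\le8\gamma\omega_\nu$. $\square$

### 5.2 From Teachers to Plans

Fix any teacher with $\mathbb E\,\tau_k<\infty$. The following simple bound will absorb the additive errors.

**Lemma 11.** $\mathbb E\,\tau_k\ge r\ln\frac{m+1}{k+1}$.

*Proof.* Condition on the first $t$ rounds and on the next example. The wrong learners reach $c^*$ independently, each with probability at most $1/s$. So $n_{t+1}$ stochastically dominates a binomial variable $Y$ with parameters $n_t$ and $r/s$. Such a variable satisfies $\mathbb E\,\frac{n_t+1}{Y+1}\le\frac sr$. By Jensen's inequality, the conditional expectation of $\ln\frac{n_t+1}{n_{t+1}+1}$ is at most $\ln\frac sr\le\frac1r$.

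These logarithms are nonnegative, and their sum over $t<\tau_k$ is at least $\ln\frac{m+1}{k+1}$. Taking expectations proves the lemma. $\square$

We realize all random choices of the learners by one infinite *tape* of independent uniform concepts from $\mathcal C$. In each round the refuted learners take turns. Each reads fresh entries until it finds one consistent with the current example. It *adopts* that entry and has *skipped* the others. This gives exactly the distribution of Sect. 2.2.

Every occurrence of $c^*$ that is read is adopted and reduces the number of wrong learners by one. For $i<I$, let *segment* $i$ be the part of the tape after the $(m-a_i)$-th occurrence of $c^*$, up to and including the $(m-a_{i+1})$-th. Segment $0$ starts at the beginning of the tape.

Let $R_i$ be the number of rounds that read an entry of segment $i$. The segments are consecutive and have been read completely by the end of round $\tau_k$. Hence
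$$\sum_{i<I}R_i\le\tau_k+I.\tag{8}$$

**Lemma 12.** *For every $i<I$ we have $r\,w_i=O(\mathbb E\,R_i+r)$.*

*Proof.* Put $a=a_i$, $\Delta=a_i-a_{i+1}$ and $L=\lceil r\Delta/2\rceil$. Then $ra/4\le L\le ra$.

Let $G$ be the number of entries of segment $i$ that lie in $H$. It is a sum of $\Delta$ independent geometric variables, each of mean $r$ and variance $rs\le2r^2$. Thus $\mathbb E\,G^2\le3(\mathbb E\,G)^2$, and the Paley–Zygmund inequality gives
$$\Pr[G\ge L]=\Pr\big[G\ge\tfrac12\mathbb E\,G\big]\ge\tfrac1{12}.$$

Let $F$ consist of the first $L$ entries in $H$ from the start of the segment onwards, with arrival times $1,\dots,L$. The values of these entries are independent of the positions at which $c^*$ and the members of $H$ occur. Hence $F$ has the distribution of $F_L$ and is independent of $G$.

Suppose that $G\ge L$. Then every item of $F$ is read in one of the $R_i$ rounds, by one of the $a$ learners that are wrong when the segment starts. We construct a plan for $F$.

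*Skipped items.* Cut the sequence $1,\dots,L$ after every multiple of $a$ and wherever the round changes. This gives at most $R_i+L/a\le R_i+r$ blocks. The skipped items of a block form one batch, refuted by the example of their round. Each of them waits less than $a$, so their total waiting time is at most $aL$.

*Adopted items.* Consider those that are abandoned no later than in the round reading item $L$, and group them by the round in which they are abandoned. Each such round reads an entry of the segment. We thus obtain at most $R_i$ batches, each refuted by one example. The remaining adopted items form one last batch $K$, with $f(K)\le r$.

Suppose that one learner adopts the items $j<j'$. Then $j$ is abandoned no later than in the round reading $j'$. All items in the batch of $j$ were read before the round in which $j$ is abandoned, so they all arrive before $j'$. The waiting intervals of the items adopted by one learner are therefore disjoint. Hence the total waiting time of the adopted items is at most $aL$.

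On the event $G\ge L$ we have shown, for every $\theta>0$, that
$$\operatorname{opt}(F)\le2R_i+2r+2\theta aL .$$
Since $F$ is independent of this event, conditioning on it gives
$$\mathbb E\operatorname{opt}(F_L)\le24\,\mathbb E\,R_i+2r+2\theta aL .$$

Put $\delta=(24\,\mathbb E\,R_i+2r)/L$ and choose $\theta=\delta/a$. Then $\gamma\le3\delta$ and $2\gamma/\theta\le6a$. Lemma 5(c) and Corollary 10 with $\nu=8a$ yield $\omega_a\le8\omega_{8a}\le192\,\delta$. Consequently,
$$r\,w_i=ra\,\omega_a\le4L\cdot192\,\delta=768\,(24\,\mathbb E\,R_i+2r).\qquad\square$$

We can now finish the proof of the main result.

*Proof of Theorem 4.* By (1), Lemma 12 and (8), every teacher satisfies
$$r\sigma=O(\mathbb E\,\tau_k+rI).$$
By (2) and Lemma 11, $rI=O(\mathbb E\,\tau_k)$. Hence $E_{m,k}=\Omega(r\sigma)$. The age-greedy teacher matches this by (5).

For the mean teaching time, let $k_0=\lfloor m/2\rfloor$. Since $\tau_k$ is nonincreasing in $k$,
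$$\frac12\tau_{k_0}\le\bar\tau\le\frac2m\sum_{k=0}^{k_0}\tau_k .$$
The left inequality and $\sum_{n=k_0+1}^m\omega_n\ge m\omega_m/2$ give $\bar E_m=\Omega(rm\omega_m)$. For the age-greedy teacher, the right inequality and Lemma 5(d) give
$$\mathbb E\,\bar\tau=O\Big(\frac rm\sum_{n=1}^mn\omega_n\Big)=O(rm\omega_m).\qquad\square$$

## 6 Feedback, Memory and Diversity

### 6.1 The Value of Feedback

For a probability distribution $q$ on the examples, let $q(h)$ be the probability that an example drawn from $q$ refutes $h$. Put
$$W=\min_q\sum_{h\in H}\frac1{q(h)} .$$
This convex program is used by Cohen *et al.* [6] to optimize memoryless test schedules. The first inequality of the next lemma is an analogue, for overlapping sets, of the bound on the recycling rate in [5].

**Lemma 13.** *For all $n\ge1$,*
$$\frac W{r(n+r)}\le\omega_n\le\frac{eW}{rn}\qquad\text{and}\qquad\omega_n\ge\frac W{r\,(8n+4d\ln(2|X|))}.$$

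*Proof.* Let $q$ attain $W$. Averaging the constraints of $P(\mathbf h)$ with respect to $q$ gives $\sum_jq(h_j)y_j\le1$. Hence $\operatorname{vol}P(\mathbf h)\le1/(n!\prod_jq(h_j))$ and $v_n\le(W/r)^n/n!$. This proves the upper bound.

Moving $q$ towards a single example $z$ cannot decrease the objective. Differentiating in this direction gives
$$\sum_{h\in H:\ z\text{ refutes }h}\frac1{q(h)^2}\le W .$$
Define a distribution on $H$ by $\rho_h=1/(Wq(h))$. Then $P(\mathbf h)$ contains every $y\ge0$ with $\sum_{j:\,h_j=h}y_j\le W\rho_h^2$ for all $h$. This set is a product of simplices. Summing over the multiplicities $(n_h)_{h\in H}$ with which the hypotheses occur in $\mathbf h$, we obtain
$$v_n\ \ge\ \frac{(W/r)^n}{n!}\sum_{(n_h)}\Big(n!\prod_h\frac{\rho_h^{\,n_h}}{n_h!}\Big)^2\ \ge\ \frac{(W/r)^n}{n!\binom{n+r-1}n}\ \ge\ \Big(\frac W{r(n+r)}\Big)^n .$$
The middle step is the Cauchy–Schwarz inequality, applied to $\binom{n+r-1}n$ multinomial probabilities with sum $1$.

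For the last bound, let $q_0$ be uniform on $d$ examples refuting all wrong concepts. Now choose $q=(q_0+q')/2$, where the distribution $q'$ minimizes $W'=\sum_{h\in H}1/q(h)$. Then $W'\ge W$ and $1/q(h)\le2d$. Differentiating as before gives, for every $z$,
$$\sum_{h\in H:\ z\text{ refutes }h}\frac1{q(h)^2}\le\sum_{h\in H}\frac{q'(h)}{q(h)^2}\le2W' .$$

Draw $h_1,\dots,h_n$ independently from $\rho'_h=1/(W'q(h))$. For a fixed $z$, let $\xi_j=1/(2d\,q(h_j))$ if $z$ refutes $h_j$, and $\xi_j=0$ otherwise. Then $\xi_j\in[0,1]$ and $\mathbb E\,\xi_j\le1/d$, so $\mathbb E\,e^{\xi_j}\le e^{2/d}$. By Markov's inequality and a union bound, with probability at least $1/2$ all examples $z$ satisfy
$$\sum_{j:\ z\text{ refutes }h_j}\frac1{q(h_j)}\le\Gamma,\qquad\text{where }\Gamma=4n+2d\ln(2|X|).$$

For such $\mathbf h$, the polytope contains the box with side lengths $1/(\Gamma q(h_j))$. This box has volume $(W'/\Gamma)^n\prod_j\rho'_{h_j}$. Summing over these $\mathbf h$ gives $v_n\ge\frac12(W'/(r\Gamma))^n$, and hence $\omega_n\ge W/(2r\Gamma)$. $\square$

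**Theorem 14.** *For every finite concept class $\mathcal C$, every target $c^*$ and every $m\geq1$,*
$$1\ \le\ \frac{E(c^*,\mathcal C)}{\bar E_m}\ =\ O\Big(1+\frac{\min\{r,\ d\ln(2|X|)\}}m\Big).$$

*Proof.* The left inequality is Fact 2. For the other one, replace line (a) of the age-greedy teacher by an independent draw from a distribution $q$ attaining $W$. This teacher needs no feedback.

Consider one learner. In the first round and in every move, each $h\in H$ is at most as likely an outcome as $c^*$ (Lemma 6). So the expected number of times that $h$ is an outcome is at most $1$. Each time, the learner keeps $h$ for $1/q(h)$ steps in expectation. The expected teaching time is therefore at most $1+2W\le3W$, and some fixed example sequence does at least as well.

Now compare this with $\bar E_m=\Omega(rm\omega_m)$, using the two lower bounds of Lemma 13. $\square$

For instance, let $X=\{0,1\}^n$ and let the target have teaching dimension $d$. In a classroom of $dn$ or more learners, feedback improves the mean teaching time by at most a constant factor, however large the concept class is.

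The term $r/m$ in Theorem 14 is needed. To see this, let $\mathcal S_n$ be the class from [3] consisting of $\{1,\dots,n\}$ and its subsets of size $n-1$.

**Fact 15.** *Let $n\ge2$ and $c^*=\{1,\dots,n\}\in\mathcal S_n$. Then $\bar E_m=\Theta(n\min\{m,n\})$. Moreover, $E_{m,0}=\Theta(nm)$ for $m\le n$, and $E_{m,0}=\Theta(n^2(1+\ln\frac mn))$ for $m\ge n$.*

*Proof.* Here $r=n-1$. Each example refutes exactly one concept, so $W=r^2$. Lemmas 5(a) and 13 give $\omega_j=\Theta(\min\{1,n/j\})$. Now apply Theorem 4. $\square$

Since $E(c^*,\mathcal S_n)=1+n(n-1)/2$ by [3, Fact 7], the ratio in Theorem 14 is $\Theta(1+r/m)$ for this class.

### 6.2 Other Learners

A learner with *memory* $\mu$ remembers the last $\mu$ examples, including the current one. When refuted, it draws uniformly from the concepts consistent with all of them (cf. [2, 4]).

**Corollary 16.** *For $m$ identical, independent learners with memory $\mu$ and visible hypotheses, there is a deterministic teacher for which $\mathbb E\,\bar\tau$ and all $\mathbb E\,\tau_k$ with $k\le m/2$ are within a factor $O(\mu^2)$ of the optimum. For fixed $\mu$, it computes each example in time polynomial in $m$, $|X|$ and $|\mathcal C|$.*

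*Proof.* Sects. 3–5 use the examples only through the relation "$z$ refutes $h$". We apply them to $\mu$-tuples of examples, where a tuple refutes $h$ if one of its members does. The quantities $z^*$, $r$, $s$ and $\omega_n$ now refer to tuples. If $r=0$, then $\mu$ rounds suffice.

The hypothesis of a learner with memory $\mu$ is always consistent with the last $\mu$ examples. So the learner behaves exactly like a memoryless learner that receives, in each round, the tuple of the last $\mu$ examples (padded by repetitions at the start). The lower bounds of Theorem 4 therefore apply.

For the upper bound, run the age-greedy teacher on tuples and present each tuple in $\mu$ consecutive rounds. After each step all hypotheses lie in $\mathcal C(z^*)$. A move consists of at most $2\mu$ draws, each from a set that contains $c^*$ and has at least $s$ elements. Thus Sect. 4 applies with $\beta=2\mu$. By (5), the expected number of steps is $O(\mu r\sigma)$, and each step takes $2\mu$ rounds. The bound for $\bar\tau$ follows as in Theorem 4. $\square$

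Finally, a constant-factor approximation for the last learner cannot be expected when the learners differ arbitrarily.

**Fact 17.** *If each learner may have its own concept class containing $c^*$, then approximating the optimal value of $\mathbb E\,\tau_0$ within any constant factor is $\mathcal{NP}$-hard.*

*Proof.* Minimum set cover is $\mathcal{NP}$-hard to approximate within any constant factor [7]. Given an instance with $N$ elements, let $X$ be its family of sets and let $c^*=X$. For each element $u$, let $h_u$ consist of the sets not containing $u$, and create $\lceil\log_2(2N)\rceil$ learners with the class $\{c^*,h_u\}$.

Presenting a cover teaches everybody. Conversely, with probability at least $1/2$, every element $u$ missed by the first example has a learner holding $h_u$ after the first round. In that case the examples given up to round $\tau_0$ form a cover. So the optimal value of $\mathbb E\,\tau_0$ lies between half the minimum cover size and that size. $\square$

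**Conclusion.** For identical memoryless randomized learners with visible hypotheses, we determined the optimal teaching time at every class size up to absolute constant factors, and showed that weighting hypotheses by their age attains it. The best approximation factor achievable in polynomial time remains open. It is also open whether the mean teaching time, which Fact 17 does not concern, can be approximated within a constant factor for learners with different concept classes.
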